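\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Search for Smart Evaders with Pincer Sweeps:\\ a Short Derivation of the Cleaning Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that evaders of bounded speed start in a disk of radius $R_0$, and that an even number of agents with line sensors of length $2r$ sweep the disk in pincer pairs, above their critical velocity. Francos and Bruckstein gave the number of sweeps and the total time of a circular and of a spiral process of this kind. We derive both results by one short argument, which uses the intermediate value theorem and a single geometric progression. As in their work, the disk is large enough that the sensors initially stay clear of its center. The circular theorem is obtained as stated. The spiral formulas are obtained, with one misprint corrected, under the timing convention implicit in the original, by which the outward drift of a sweep is undone in zero time. The spiral end game detects all evaders whenever $R_0\ge 3r$. It can fail for smaller disks, and we determine exactly when. The same argument gives different formulas for the spiral process in which the drift is undone at the agents' true speed.
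\end{abstract}

\section{Introduction}
A basic task for a team of searchers is to find every target in a region when the targets know the search plan and move so as to defeat it. Covering the region once is then not enough, since ground that has been swept can be entered again. One has to bound the set of possible target positions, called the evader region, and show that it eventually becomes empty.

Questions of this kind go back to the wartime studies described by Koopman \cite{koopman}. Cooperative sweeping for evading targets was studied by Vincent and Rubin \cite{vincent} and by Altshuler et al.\ \cite{altshuler}. For disk shaped sensors, McGee and Hedrick \cite{mcgee} built guaranteed search paths out of spirals and straight segments, and Hew \cite{hew} used concentric arcs.

In \cite{FB}, Francos and Bruckstein introduced circular and spiral pincer processes for agents with line sensors. Their main results, Theorems 2 and 3 of \cite{FB}, give in closed form the number of sweeps and the time needed to clean a disk. The two theorems are proved separately, by solving and summing difference equations for the radii and for the sweep times, with the help of eight appendices. The same authors later treated same-direction sweeps \cite{same}, defense against invaders \cite{defense}, fan shaped sensors \cite{fan} and a single spiraling formation \cite{spiral}, again by means of difference equations for the radii. We know of no earlier proof of the two theorems by a shorter route.

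The present paper proves the two theorems together. The geometry reduces to one observation: an evader that ends a sweep far from the center was between the radii of the sensor tips throughout the sweep, and so was crossed by a sensor. The computation reduces to another: the distances gained in successive sweeps form a geometric progression. The processes, their critical velocities and the formulas of Theorem~\ref{main} are due to \cite{FB}. So is the idea of following the wavefront that leaves the inner tips of the sensors \cite[Appendix H]{FB}. Our progression is an instance of the familiar device of measuring an affine recurrence from its fixed point.

The spiral theorem of \cite{FB} cannot be proved literally as printed, for three reasons. One of its formulas lacks an exponent. Its end game can fail when $2r<R_0<3r$. Finally, its recurrence allows no time for undoing the outward drift of a spiral sweep. We restore the exponent, give the exact condition for the end game to succeed, and analyze the process both with the timing of \cite{FB} and with the drift paid for. The circular theorem needs no correction. Theorem numbers and comments refer to the arXiv text of \cite{FB}. Its separate lower bound on the velocity (Theorem 1 there) is neither used nor reproved here.

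Section II bounds the evader region after one sweep. Section III describes the two processes and proves the main theorem. Section IV accounts for the drift. Section V compares our statements and proofs with those of \cite{FB}, and Section VI concludes. The Appendix translates our formulas into the original notation.

\section{A Common Bound on the Evader Region}
An evader is a path $x(t)$ in the plane with speed at most $V_T$ and $|x(0)|\le R_0$. It is detected when it lies on a sensor. There are $n$ sensors, with $n$ even. Each is a closed radial segment of length $2r$ whose midpoint moves with speed $V_s$. At any moment the midpoints are at a common distance $\rho\ge r$ from the center. We write
\[
\alpha=\frac{2\pi}{n},\qquad \lambda=\frac{V_s}{V_s+V_T}.
\]

A \emph{sweep} starts with the sensors in coincident pairs on $n/2$ equally spaced rays. The members of each pair turn in opposite directions through an angle $\varphi(t)$, the same for all, which grows from $0$ to $\alpha$. They end in pairs on the bisecting rays, where the next sweep will start. In a \emph{circular} sweep $\rho$ is constant. In a \emph{spiral} sweep, which requires $V_s>V_T$, we have $\dot\rho=V_T$ and $\rho\dot\varphi=\sqrt{V_s^2-V_T^2}$, so that $\ln\rho$ is linear in $\varphi$. Hence a sweep of either kind that starts from $\rho$ lasts $k\rho/V_T$, where
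\begin{equation}\label{km}
\begin{array}{lll}
\text{circular:}& k=\alpha V_T/V_s, & m=r,\\[3pt]
\text{spiral:}& k=\exp\Big(\alpha V_T\big/\sqrt{V_s^2-V_T^2}\Big)-1,\quad & m=2r.
\end{array}
\end{equation}
The second constant $m$ is the \emph{footprint}: a sweep of a disk of radius $R$ starts with the inner tips at radius $R-m$, that is, from $\rho=R-m+r$.

\begin{lemma}\label{pincer}
An evader with $\rho(t)-r\le|x(t)|\le\rho(t)+r$ throughout a sweep is detected.
\end{lemma}
\begin{proof}
If $x(t)=0$ at some time, then $\rho(t)=r$ and the evader is on the inner tips. Otherwise the angle $\psi(t)\in[0,\alpha]$ from $x(t)$ to the nearest starting ray is continuous. The difference $\psi-\varphi$ is nonnegative at the start and nonpositive at the end, so it vanishes at some time. At that time the evader is on a sensor.
\end{proof}

\begin{lemma}\label{onesweep}
Let all undetected evaders be within radius $R\ge m$ when a sweep starts from $\rho=R-m+r$. If the sweep is circular, assume $k\rho\le r$. Then at its end all undetected evaders are within radius $R-m+k\rho$.
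\end{lemma}
\begin{proof}
An evader that starts within radius $R$ and ends beyond $R-m+k\rho$ satisfies, by its speed limit,
\[
R-m+V_Tt<|x(t)|\le R+V_Tt\qquad\text{for } 0\le t\le k\rho/V_T .
\]
In a spiral sweep these two bounds are the radii of the tips. In a circular sweep they lie between the radii $R\pm r$ of the tips, since $V_Tt\le r$. Lemma~\ref{pincer} applies in both cases.
\end{proof}

\section{Pairs of Agents with Linear Sensors: the Circular and Spiral Processes}
We describe the two processes of \cite{FB} together, with $k$ and $m$ taken from (\ref{km}). We assume $R_0>m$, as is implicit in \cite{FB}. Sweep number $i=0,1,\dots$ treats a disk of radius $R_i$. Put
\[
\rho_i=R_i-m+r,\qquad \delta_i=m-k\rho_i .
\]
The bound of Lemma~\ref{onesweep} is a circle of radius $R_i-\delta_i$, the \emph{front}, which then expands with speed $V_T$. The sweepers advance inwards from $\rho_i$ with speed $V_s$ until their footprint inside the front is again $m$. This takes time $\delta_i/(V_s+V_T)$, so
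\begin{equation}\label{rec}
R_{i+1}=R_i-\lambda\delta_i .
\end{equation}

Let $N$ be the first index with $R_N\le m$. The advance that follows sweep $N-1$ stops when the inner tips reach the center, and the \emph{end game} begins. In the circular process we set $\eta=0$. In the spiral process we set $\eta=0$ if
\begin{equation}\label{eta}
R_N+\frac{V_T}{V_s}\,(R_N+\alpha r)\le 2r,
\end{equation}
and $\eta=1$ otherwise. If $\eta=1$, the sweepers make an extra spiral sweep from $\rho=r$ and then bring their inner tips back to the center with speed $V_s$. In all cases they finish with one circular sweep at $\rho=r$.

Two timing conventions are built into the formulas of \cite{FB}, and we keep both in this section.
\begin{itemize}
\item[(a)] The advance after sweep $i<N$ is measured from $\rho_i$. This is exact for circular sweeps. A spiral sweep ends at $(1+k)\rho_i$, so its return to $\rho_i$ is treated as instantaneous.
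\item[(b)] The advance after sweep $N-1$ is entered in the total time as $R_N/V_s$. We shall see that it takes no longer than this.
\end{itemize}

The critical velocity $V_c$ of \cite{FB} is the value of $V_s$ at which $k\rho_0=r$ in the circular case, and $k\rho_0=2\lambda r$ in the spiral case. As $V_s$ grows, $k$ decreases and $\lambda$ increases. Thus $V_s>V_c$ means $k\rho_0<r$ or $k\rho_0<2\lambda r$, respectively, and in both cases it gives $\delta_0>0$.

\begin{thm}[Theorems 2 and 3 of \cite{FB}, the latter corrected]\label{main}
Let $n$ be even, $R_0>m$ and $V_s>V_c$, and put $q=1+\lambda k$. Under conventions (a) and (b), either process consists of $N+\eta+1$ sweeps, where
\begin{equation}\label{N}
N=\left\lceil\frac{\ln\big((m-kr)/\delta_0\big)}{\ln q}\right\rceil .
\end{equation}
Its total time is $T=T_{in}+T_{sweep}$, where the advances and the sweeps contribute
\begin{align}
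T_{in}&=\frac{R_0+\eta kr}{V_s}-\frac{\delta_0\,q^{N-1}}{V_s+V_T},\label{Tin}\\
T_{sweep}&=\frac1{V_T}\left(Nm-\delta_0\,\frac{q^N-1}{q-1}+\eta kr\right)+\frac{\alpha r}{V_s}.\label{Tsw}
\end{align}
If $\eta=0$, and in particular in the circular process, every evader is detected by time $T$. If $\eta=1$, the same holds provided that
\begin{equation}\label{end}
\frac k\lambda+\frac{\alpha V_T}{V_s}\le2,
\end{equation}
which is always true when $R_0\ge3r$.
\end{thm}

Proposition~\ref{sharp} below shows that (\ref{end}) is also necessary when $\eta=1$.

\begin{proof}
\emph{Number of sweeps.} By (\ref{rec}),
\[
\delta_{i+1}=\delta_i+k(R_i-R_{i+1})=q\,\delta_i,\qquad\text{so}\qquad \delta_i=q^i\delta_0>0 .
\]
The condition $R_i\le m$ says that $\rho_i\le r$, that is, $\delta_i\ge m-kr$. This gives (\ref{N}).

\emph{Times.} Sweep $i<N$ lasts $(m-\delta_i)/V_T$, the extra sweep lasts $kr/V_T$, and the last sweep lasts $\alpha r/V_s$. Adding these gives (\ref{Tsw}). The first $N-1$ advances have total length $R_0-R_{N-1}$, the next is entered with length $R_N$, and the return after the extra sweep has length $kr$. The sum is $R_0-\lambda\delta_{N-1}+\eta kr$, and division by $V_s$ gives (\ref{Tin}). The advance entered as $R_N$ has true length $R_{N-1}-m\le R_{N-1}-\lambda\delta_{N-1}=R_N$, so the process is over by time $T$.

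\emph{Detection.} Since every $\delta_i$ is positive, Lemma~\ref{onesweep} shows by induction that the undetected evaders are inside the front after each of the first $N$ sweeps. As $R_N\le m$, the inner tips reach the center no later than the front reaches $R_N$. So the end game begins with the undetected evaders within radius $R_N$. By Lemma~\ref{pincer}, the last sweep detects every evader that is, at its start, within radius
\[
L=2r-\alpha rV_T/V_s .
\]
In the circular process $kr<r$, so $L>r\ge R_N$. In the spiral process with $\eta=0$, (\ref{eta}) gives $L\ge R_N$. If $\eta=1$, Lemma~\ref{onesweep} with $R=2r$ leaves the evaders within radius $kr$. This radius grows to $kr/\lambda$ during the return, and $kr/\lambda\le L$ is (\ref{end}). Finally, if $R_0\ge3r$ then $\rho_0\ge2r$, so $k\rho_0<2\lambda r$ gives $k<\lambda$. Also $\alpha V_T/V_s<k$, because $e^y-1>y$ for $y>0$. Both terms in (\ref{end}) are then less than $1$.
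\end{proof}

\section{Pairs of Agents with Linear Sensors: the Spiral Process with Timed Returns}
We now drop conventions (a) and (b). Every advance starts where the preceding sweep ended, is made with speed $V_s$, and is counted at its true duration. The rules for ending an advance and for the end game are unchanged. In this section $R_i$ and $\rho_i=R_i-r$ denote the radii of the new process, and $N'$ takes the place of $N$.

\begin{thm}\label{timed}
Let $n$ be even, let $R_0>2r$, and let $V_s$ exceed the spiral critical velocity. Put $d_0=2\lambda r-k\rho_0$. The spiral process with timed returns consists of $N'+\eta+1$ sweeps and lasts exactly $T'$, where
\[
N'=\left\lceil\frac{\ln\big((2\lambda r-kr)/d_0\big)}{\ln(1+k)}\right\rceil,\qquad
T'=\frac S\lambda+\frac{R_0-2r+\alpha r}{V_s},
\]
and the time spent in spiral sweeps is
\[
S=\frac1{V_T}\left(2\lambda rN'-d_0\,\frac{(1+k)^{N'}-1}{k}+\eta kr\right).
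\]
Every evader is detected if $\eta=0$ or (\ref{end}) holds, and in particular if $R_0\ge3r$.
\end{thm}
\begin{proof}
A spiral sweep ends with the inner tips on the front. A full advance therefore lasts $2r/(V_s+V_T)$ and has length $2\lambda r$. Hence $\rho_{i+1}=\rho_i-d_i$ with $d_i=2\lambda r-k\rho_i$, and so $d_i=(1+k)^id_0>0$. The condition $R_i\le2r$ reads $d_i\ge2\lambda r-kr$, and sweep $i$ lasts $(2\lambda r-d_i)/V_T$. This gives $N'$ and $S$.

The inner tips start at radius $R_0-2r$, drift outwards by $V_TS$ in all, and end at the center. So the advances take time $(R_0-2r+V_TS)/V_s$. Adding $S$ and $\alpha r/V_s$ gives $T'$. The detection argument of Theorem~\ref{main} applies with $N'$ in place of $N$.
\end{proof}

\section{Comparative Analysis of the Statements and Proofs}
The proofs of Theorems 2 and 3 in \cite{FB}, with their appendices, contain more than a hundred displayed equations. For each process they solve a recurrence for the radii, sum the radii to obtain the advance times, and then solve and sum a second recurrence for the sweep times. Here the advances telescope, and the identity $\delta_{i+1}=q\delta_i$ replaces both recurrences for both processes. The two inequalities in the proof of Lemma~\ref{onesweep} replace the parametrized wavefronts of \cite[Appendix H]{FB}, and they apply directly to every even $n$ and every evader path.

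It remains to justify the changes to the spiral statement. The missing exponent is located in the Appendix. The condition on the end game cannot be weakened.

\begin{prop}\label{sharp}
In the spiral process of Theorem~\ref{main} or Theorem~\ref{timed}, if $\eta=1$ and (\ref{end}) fails, then some evader is never detected.
\end{prop}
\begin{proof}
Measure time from the start of the extra sweep. Take a ray $\ell$ at a small angle $\gamma>0$ from one of its starting rays, and let an evader stay on $\ell$ at radius $\max(\varepsilon,V_Tt-\varepsilon)$, with $\varepsilon>0$. All advances take place on other rays, and each sweep crosses $\ell$ once. The earlier sweeps keep a positive distance from the center, so they miss the evader if $\varepsilon$ is small. The extra sweep crosses $\ell$ at a time $t_\gamma>0$ with its inner tip at radius $V_Tt_\gamma$, so it misses the evader if $\varepsilon<V_Tt_\gamma$. When the last sweep crosses $\ell$, the radius of the evader is at least
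\[
\frac{kr}{\lambda}+\frac{(\alpha-\gamma)rV_T}{V_s}-\varepsilon .
\]
This exceeds $2r$ when $\gamma$ and $\varepsilon$ are small.
\end{proof}

This case does occur. For $n=2$, $r=V_T=1$, $V_s=4$ and $R_0=2.2$ we have $k\approx1.25$ and $k\rho_0\approx1.50<1.6=2\lambda r$, so $V_s>V_c$. In Theorem~\ref{main} we get $N=1$, $R_1\approx1.80$ and $\eta=1$, while the left side of (\ref{end}) is about $2.35$.

Convention (a) also has a visible effect. Take the parameters $r=10$, $V_T=1$, $R_0=100$ of \cite{FB}, with $n=2$ and $V_s=17>V_c$. Recurrence (\ref{rec}) allows about $0.094$ time units between the first two spiral sweeps, during which the sensors must move inwards by about $19.9$. This cannot be done with speed $17$. Formula (\ref{N}) gives $N=14$, whereas Theorem~\ref{timed} gives $N'=19$. As $V_s$ decreases to $V_c$, $N$ stays bounded because $\delta_0>2r(1-\lambda)$, while $N'$ tends to infinity because $d_0$ tends to $0$.

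\section{Conclusions and Future Research Directions}
Apart from the end game, the circular and spiral pincer processes enter the computation only through the two constants in (\ref{km}). One crossing argument and one geometric progression give their sweep counts and times under the conventions of \cite{FB}, together with the exact condition for complete detection. For spiraling agents that can never exceed the speed $V_s$, the applicable formulas are those of Theorem~\ref{timed}. We leave open whether some other trajectory of speed at most $V_s$ attains the spiral time of Theorem~\ref{main}. It would also be natural to try the same argument on the fan shaped sensors of \cite{fan}.

\appendices
\section{}
This appendix only matches notation with \cite{FB}, where $N$ is called $N_n$. In the circular case,
\[
q=1+\frac{2\pi V_T}{n(V_s+V_T)},\qquad
\delta_0=\frac{nrV_s-2\pi R_0V_T}{nV_s},\qquad
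m-kr=\frac{nrV_s-2\pi rV_T}{nV_s}.
\]
In the spiral case, with $E=1+k$,
\[
q=\frac{V_T+V_sE}{V_s+V_T},\qquad \delta_0=R_0(1-E)+r(1+E),\qquad m-kr=r(3-E).
\]
With these values, (\ref{N}) becomes the two printed formulas for $N_n$, and (\ref{Tin}) becomes the printed circular $T_{in}(n)$. Since $\delta_0=m-k\rho_0$ and $q-1=\lambda k$, (\ref{Tsw}) expands to
\[
T_{sweep}=-\frac{\rho_0}{\lambda V_T}+\frac{mq}{\lambda kV_T}-\frac{q^N\delta_0}{\lambda kV_T}+\frac{m(N-1)}{V_T}+\frac{\alpha r}{V_s}+\frac{\eta kr}{V_T}.
\]
This agrees term by term with the printed $T_{circular}(n)$ and $T_{spiral}(n)$.

For the spiral, \cite{FB} writes $T_{in}=\widetilde T_{in}+(R_N+\eta kr)/V_s$, where $\widetilde T_{in}$ is the time of the first $N-1$ advances. From $\delta_i-\delta_0=k(R_0-R_i)$ we have $R_i=R_0-\delta_0(q^i-1)/k$. This gives $R_N$, and also
\[
\widetilde T_{in}=\frac{R_0-R_{N-1}}{V_s}
=\frac{2r}{V_s+V_T}+\frac{R_0-r}{V_s}+\frac{2rq}{V_s(1-E)}
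-\frac{(V_T+V_sE)^{N-1}\,\delta_0}{V_s(V_s+V_T)^{N-1}(1-E)} .
\]
The printed expression is the same, except that its last denominator has $V_s+V_T$ in place of $(V_s+V_T)^{N-1}$. That term then has the dimension of time only when $N=2$.

\end{document}
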